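# A Spatially Coupled Neurodynamic Approach for Graded SCAD Least Squares with Nearly One Measurement per Nonzero Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that least squares with the smoothly clipped absolute deviation (SCAD) penalty can be free of spurious stationary points with only $(1+\varepsilon)s$ measurements of an $s$-sparse vector in $\mathbb R^n$. The measurements are taken by a lattice of Gaussian sensors with exponential path loss. The penalty is weighted geometrically along one lattice direction, and each block of variables is confined to a ball. The signal is assumed to have evenly spread support, polylogarithmically many or more nonzero entries per block, bounded block energy, and nonzero entries bounded away from zero. For sufficiently small noise, the oracle least-squares estimator is then, with high probability, the only stationary point. A distributed gradient system converges to it exponentially from every feasible initial state. The rate and the noise tolerance are inverse polynomial in $n/s$. On a chain with a longer sensing range, one matrix serves all such signals simultaneously. Lower bounds valid for every matrix show that neither weighted $\ell_1$ minimization nor the same SCAD penalty with equal weights can match this uniform guarantee when $n/s$ is large, and that polynomial noise amplification is unavoidable.

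## I. Introduction

Recovering a vector with $s$ nonzero real entries requires at least $s$ linear measurements. With independent, identically distributed (i.i.d.) Gaussian measurements and $s\ll n$, $\ell_1$ minimization requires about $2s\log(n/s)$ [1]. Nonconvex penalties such as SCAD [2] are natural candidates for closing this gap, but a descent method may stop at a spurious stationary point. Li, Guo and Meng [3] recently addressed the distributed SCAD problem by placing a multi-agent neurodynamic system inside a particle swarm search. Their convergence theorem assumes an initial state near the desired equilibrium, and global optimality is left to the search. This raises the question of how few measurements allow the dynamics alone to reach the global minimizer.

On the optimization side, Loh and Wainwright [4], [5] proved that, under a side constraint and restricted strong convexity, all stationary points are close to the signal. Under further conditions the stationary point is unique. Their sample sizes are at least of order $s\log(n/s)$. Reweighting provably improves the $\ell_1$ threshold for Gaussian amplitudes [6]. For i.i.d. matrices, statistical-physics calculations predict that the true solution of SCAD-type problems remains locally stable down to one measurement per nonzero entry. The algorithms studied alongside these calculations nevertheless need substantially more [7]–[9].

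On the sensing side, spatial coupling lets each measurement involve only a local part of the signal. It brings little benefit to $\ell_1$ minimization [10], [11]. Combined with Bayesian message passing, it attains the information-theoretic rate, as discovered by Krzakala *et al.* [11] and proved by Donoho, Javanmard and Montanari [12]. That theorem concerns one specially designed iteration, a known signal distribution, and sparsity proportional to $n$. Geometric power profiles are known to help sequential decoders [13], [14], and special-purpose sketches trade measurements against noise amplification [15].

To our knowledge, no penalized least-squares problem with a separable penalty has been shown to be free of spurious stationary points with $(1+\varepsilon)s$ measurements. This paper constructs one by matching the weights of the SCAD penalty to the path loss of a coupled network. The contributions are as follows.

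1. For lattice networks of any dimension and signals satisfying conditions (C1)–(C2) below, all stationary points of the weighted, ball-constrained problem are shown to lie near the signal. Under a minimum-magnitude condition and small noise, there is exactly one. This holds with $(1+\varepsilon)s$ measurements, for proportional as well as sublinear sparsity. It uses only bounds on the signal, not its distribution.

2. Under the same conditions, a distributed neurodynamic system is shown to converge exponentially from every feasible state. It needs no smoothing, continuation or outer search.

3. For a chain with a longer sensing range, the guarantee is made uniform over all admissible supports. Three lower bounds explain the roles of nonconvexity, of the weights, and of the conditioning.

Section II states the problem. Section III introduces the system and characterizes its equilibria. Section IV proves convergence and counts the measurements. Section V treats uniform recovery and lower bounds, and Section VI concludes.

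## II. Problem Description and Preliminaries

Fix a dimension $d\ge1$, an attenuation factor $q\in(0,1)$ and $\varepsilon\in(0,1]$. Unless stated otherwise, constants depend only on these three numbers. Each site $c$ of the box $\{1,\dots,D\}^d$ carries a block $x_c\in\mathbb R^{n_0}$, so that $n=n_0D^d$. Write $c=(c_1,c_\perp)$, and let $|\cdot|$ be the $\ell_1$ length on the lattice. The sites with $c_\perp=z$ form the *line* $z$. For $d=1$ there is a single line.

An agent sits at each lattice point within distance $w\ge1$ of the box, so there are $N\le(D+2w)^d$ agents. Write $i\sim c$ if $|i-c|\le w$. Agent $i$ takes $h$ measurements
$$
b_i=\sum_{c\sim i}A_{ic}x^0_c+\eta_i,\qquad A_{ic}=h^{-1/2}q^{|i-c|}G_{ic}, \tag{1}
$$
where the $G_{ic}$ are independent standard Gaussian $h\times n_0$ matrices. In stacked form, $b=Ax^0+\eta\in\mathbb R^m$ with $m=Nh$.

Let $1\le k\le n_0$, $R\ge1$ and $\nu\ge0$, and put $s=kD^d$. The signal $x^0$ and its support $S$ are subject to two conditions.

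**(C1)** $S$ has at most $k$ indices in each block.

**(C2)** $\|x_c^0\|\le R\sqrt k$ for every $c$. On each line, at most $\nu$ nonzero entries have magnitude below $1$.

The case $\nu=0$ is the usual minimum-magnitude condition. The class contains a relatively open subset of an $s$-dimensional subspace, so no method recovers it with $m<s$.

The SCAD function $p_\lambda$ is even, vanishes at $0$, and has derivative $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ at $t>0$. Its sum over the entries of a vector is denoted by $P_\lambda$. Except in Theorem 4, we take $\lambda<1/4$ and $a=1/(2\lambda)$. Then $\partial p_\lambda(0)=[-\lambda,\lambda]$, every subgradient has magnitude at most $\lambda$, and the derivative vanishes for $|t|\ge1/2$. Since $1/(a-1)\le4\lambda$,
$$
(\xi-\xi')(t-t')\ge-4\lambda(t-t')^2\quad\text{for }\xi\in\partial p_\lambda(t),\ \xi'\in\partial p_\lambda(t'). \tag{2}
$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $s_{\min}(B)=\min_{\|v\|=1}\|Bv\|$. An index set used as a subscript selects entries or columns, and $\bar S$ is the complement of $S$. We use three standard facts [16], [17].

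**(G1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$, on a given side, with probability at most $e^{-t^2/2}$.

**(G2)** A standard Gaussian $j\times l$ matrix $G$ has $\mathbb E\,s_{\min}(G)\ge\sqrt j-\sqrt l$ and $\mathbb E\|G\|\le\sqrt j+\sqrt l$.

**(G3)** Let $X_{v,\psi}$ and $Y_{v,\psi}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{v,\psi}X_{v',\psi'}\ge\mathbb EY_{v,\psi}Y_{v',\psi'}$, with equality when $v=v'$. Then $\mathbb E\min_v\max_\psi X\ge\mathbb E\min_v\max_\psi Y$.

## III. Graded SCAD Penalty and Coupled Neurodynamic System

Give site $c$ the weight $\omega_c=q^{c_1}$ and consider
$$
\min_{x\in\Omega}\ F(x)=\tfrac12\|Ax-b\|^2+\sum_c\omega_cP_\lambda(x_c),\qquad
\Omega=\{x:\max_c\|x_c\|\le2R\sqrt k\}. \tag{3}
$$
The agent at site $c$ stores $x_c$ and runs
$$
\dot x_c\in-\sum_{i\sim c}A_{ic}^{\mathsf T}r_i-\omega_c\,\partial P_\lambda(x_c)-\mathcal N(x_c),\qquad
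r_i=\sum_{c\sim i}A_{ic}x_c-b_i, \tag{4}
$$
where $\mathcal N$ is the normal cone of the ball of radius $2R\sqrt k$. Agent $i$ computes $A_{ic}^{\mathsf T}r_i$ from its own data, and messages travel at most $w$ hops.

Write (4) as $\dot x\in-\mathcal F(x)$. Its equilibria, defined by $0\in\mathcal F(x)$, are the stationary points of (3) and include all local minimizers. The map $\mathcal F$ is a convex subdifferential plus a Lipschitz map. Hence every $x(0)\in\Omega$ generates a unique locally absolutely continuous solution for all $t\ge0$ [18].

The analysis uses rescaled versions of $A$. Choose $\theta\in(q,1)$ so close to $1$ that
$$
\sum_{r\in\mathbb Z^{d-1}}q^{2|r|}\big(\theta^{-2|r|}-\theta^{2|r|}\big)\le\varepsilon/8. \tag{5}
$$
For a line $z$ and a lattice point $i$, put $\pi^z_i=q^{i_1}\theta^{|i_\perp-z|}$. Let $B^z$ have blocks $\tau_{ic}G_{ic}$, where $\tau_{ic}=q^{|i-c|}\pi_i^z/\pi_c^z$ for $i\sim c$ and $\tau_{ic}=0$ otherwise. If $y_c=\pi^z_cu_c$ for all $c$, then
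$$
(B^zy)_i=\sqrt h\,\pi_i^z(Au)_i. \tag{6}
$$

With $r=c-i$, the number $\tau_{ic}$ lies between $q^{|r|-r_1}\theta^{|r_\perp|}$ and $q^{|r|-r_1}\theta^{-|r_\perp|}$. Thus $\tau_{ic}\le1$, with equality when $r_\perp=0$ and $0\le r_1\le w$. After rescaling, each block is therefore seen at full strength by $w+1$ agents. Define
$$
\Lambda_\pm=\sum_{|r|\le w}q^{2(|r|-r_1)}\theta^{\mp2|r_\perp|}.
$$
Then $\Lambda_-\ge w+1$ and $\Lambda_+=O(w)$, and (5) gives $\Lambda_+-\Lambda_-\le(2w+1)\varepsilon/8$. Consequently,
$$
\Lambda_-\le\sum_i\tau_{ic}^2\le\Lambda_+,\qquad \sum_c\tau_{ic}^2\le\Lambda_+,\qquad \Lambda_+\le(1+\varepsilon/4)\Lambda_-. \tag{7}
$$

For $\Gamma\ge1$ and an integer $t\ge1$, call $S$ *$(\Gamma,t)$-regular* if, for every line $z$ and every index set $U$ of size at most $t$,
$$
s_{\min}(B^z_{S\cup U})\ge\sqrt{hw}/\Gamma,\qquad \|B^z_U\|\le\Gamma\sqrt{hw}.
$$

The first lemma controls the negative curvature of the penalty. Its essential feature is that $t$ need only be of the order of the local sparsity $k$, rather than the total sparsity $s$. Write $\|u\|_\omega=\sum_c\omega_c\|u_c\|_1$.

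**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Let $S$ be $(\Gamma,t)$-regular with $t\ge C_0\Gamma^4(R^2k+\nu)$, and let $E$ have at most $\nu$ indices on each line. Put $K_0=20\Gamma^2D^{d-1}q^{-D-2w}$. Then every $u$ with $\max_c\|u_c\|\le4R\sqrt k$ satisfies*
$$
5\sum_c\omega_c\|u_c\|^2+\|u_E\|_\omega\le\tfrac12\|u_{\bar S}\|_\omega+K_0\big(\|Au\|^2+\sqrt\nu\,\|Au\|\big). \tag{8}
$$

*Proof.* Fix a line $z$, and define $y=y^z$ by $y_c=\pi_c^zu_c$. Sort the entries of $y_{\bar S}$ by decreasing magnitude, and split them into consecutive sets $U_0,U_1,\dots$ of size $t$, the last possibly smaller. As in [19],
$$
\sum_{l\ge1}\|y_{U_l}\|\le\|y_{\bar S}\|_1/\sqrt t.
$$
Regularity gives
$$
\|y_{S\cup U_0}\|\le\Gamma\|B^zy\|/\sqrt{hw}+\Gamma^2\|y_{\bar S}\|_1/\sqrt t.
$$
By (6) and $\pi_i^z\le q^{-w}$, it follows that
$$
\|y\|\le\Gamma q^{-w}\|Au\|+2\Gamma^2\|y_{\bar S}\|_1/\sqrt t. \tag{9}
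$$

Let $\alpha_z$ and $\beta_z$ be the contributions of line $z$ to $\sum_c\omega_c\|u_c\|^2$ and to $\|u_E\|_\omega$. On this line $\pi_c^z=\omega_c$, so
$$
\alpha_z\le q^{-D}\|y\|^2,\qquad\beta_z\le\sqrt\nu\,\|y\|. \tag{10}
$$
The geometric weights give a second bound on $\alpha_z$. With $e_j=\|u_{(j,z)}\|^2\le16R^2k$,
$$
\alpha_z^2\le2\sum_jq^je_j\sum_{l\ge j}q^le_l
\le\frac{32R^2k}{1-q}\sum_jq^{2j}e_j
\le\frac{32R^2k}{1-q}\|y\|^2. \tag{11}
$$

Let $\Theta=\big(\frac{1+\theta}{1-\theta}\big)^{d-1}$. Suppose first that $\|y\|\ge2\Gamma q^{-w}\|Au\|$. Then (9) gives $\|y\|\le4\Gamma^2\|y_{\bar S}\|_1/\sqrt t$. For $C_0$ large, (10) and (11) imply
$$
5\alpha_z+\beta_z\le\|y^z_{\bar S}\|_1/(2\Theta).
$$
In the opposite case, (10) implies
$$
5\alpha_z+\beta_z\le20\Gamma^2q^{-D-2w}\big(\|Au\|^2+\sqrt\nu\,\|Au\|\big).
$$
Finally, $\sum_z\pi^z_c\le\Theta\omega_c$, so $\sum_z\|y^z_{\bar S}\|_1\le\Theta\|u_{\bar S}\|_\omega$. Summing over the $D^{d-1}$ lines proves (8). ∎

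Regularity holds under the following condition on the network, in which $C$ is a sufficiently large constant.

**(C3)** $\quad h\ge(1+\varepsilon)k,\qquad h\ge C(w^d+\log N),\qquad hw\ge C(R^2k+\nu)\log(en/k).$

The logarithmic factor in (C3) can be paid for by the sensing range $w$, without increasing the ratio $h/k$.

**Lemma 2.** *There is a constant $\Gamma$ such that, under (C3), each fixed $S$ satisfying (C1) is $(\Gamma,t)$-regular with $t=\lceil C_0\Gamma^4(R^2k+\nu)\rceil$, with probability at least $1-e^{-hw/C}$.*

*Proof.* The value of $\Gamma$ obtained below does not depend on $C$. We may therefore take $C$ so large that $t\le\varepsilon hw/8$. Fix $z$ and $U$. Put $B=B^z$ and $T=S\cup U$, and let $k_c$ be the number of indices of $T$ in block $c$.

We apply (G3) blockwise, in the manner of [20]. For unit vectors $v\in\mathbb R^T$ and $\psi\in\mathbb R^m$, set
$$
\begin{aligned}
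X_{v,\psi}&=\sum_{i\sim c}\tau_{ic}\big(\psi_i^{\mathsf T}G_{ic}v_c+\gamma_{ic}\|\psi_i\|\|v_c\|\big),\\
Y_{v,\psi}&=\sum_{i\sim c}\tau_{ic}\big(\|v_c\|\,g_{ic}^{\mathsf T}\psi_i+\|\psi_i\|\,f_{ic}^{\mathsf T}v_c\big).
\end{aligned}
$$
Here $G_{ic}$ is restricted to the columns in $T$, and $\gamma_{ic}\in\mathbb R$, $g_{ic}\in\mathbb R^h$, $f_{ic}\in\mathbb R^{k_c}$ are independent and standard Gaussian. The covariance of $X$ minus that of $Y$ equals
$$
\sum_{i\sim c}\tau_{ic}^2\big(\|\psi_i\|\|\psi_i'\|-\psi_i^{\mathsf T}\psi_i'\big)\big(\|v_c\|\|v_c'\|-v_c^{\mathsf T}v_c'\big).
$$
This is nonnegative and vanishes when $v=v'$, so (G3) applies.

Let $\delta\ge0$ be the smallest number such that, for all $i$ and $c$,
$$
s_{\min}\big([g_{ic}]_{c\sim i}\big)\ge\sqrt h-\delta,\qquad
\big\|[f_{ic}]_{i\sim c}\big\|\le\sqrt{k_c}+\delta,\qquad
\big\|(\gamma_{ic})_{c\sim i}\big\|\le\delta.
$$
Brackets denote the matrices with the indicated columns. Each neighborhood has at most $(2w+1)^d$ elements, so (G1), (G2) and a union bound give $\mathbb E\delta=O(\sqrt{w^d+\log N})$.

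By Cauchy–Schwarz and (7), the terms of $X$ that involve $\gamma$ sum to at most $\delta\sqrt{\Lambda_+}$. Hence
$$
\min_v\max_\psi X\le s_{\min}(B_T)+\delta\sqrt{\Lambda_+}.
$$

To bound $Y$ from below, fix $v$ and choose $\psi$ parallel to the vector with blocks $\sum_c\tau_{ic}\|v_c\|g_{ic}$. The terms involving $g$ then sum to at least $(\sqrt h-\delta)\sqrt{\Lambda_-}$. The sum of the terms involving $f$ has magnitude at most
$$
\Big(\sum_i\|\psi_i\|^2\sum_c\tau_{ic}^2(\sqrt{k_c}+\delta)^2\Big)^{1/2}
\le\sqrt{k\Lambda_++t}+\delta\sqrt{\Lambda_+},
$$
where (C1), (7) and $\tau_{ic}\le1$ were used.

By (7), $h\ge(1+\varepsilon)k$ and $t\le\varepsilon hw/8$, we have $k\Lambda_++t\le(1-\varepsilon/4)h\Lambda_-$. Therefore, for $C$ large,
$$
\mathbb E\,s_{\min}(B_T)\ge\frac\varepsilon8\sqrt{h\Lambda_-}-3\sqrt{\Lambda_+}\,\mathbb E\delta\ge\frac{\varepsilon}{10}\sqrt{hw}.
$$
Since $\tau_{ic}\le1$, the function $s_{\min}(B_T)$ is 1-Lipschitz in the entries of the $G_{ic}$. By (G1), it is at least $\varepsilon\sqrt{hw}/20$ except with probability $e^{-\varepsilon^2hw/800}$.

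For a fixed unit vector $v$, (7) and (G1) give $\|Bv\|\le\sqrt{h\Lambda_+}+\sqrt{2hw}$ except with probability $e^{-hw}$. A $\frac12$-net of size at most $5^t$ then gives $\|B_U\|=O(\sqrt{hw})$ except with probability $5^te^{-hw}$. These two estimates determine $\Gamma$.

There are at most $n/k$ lines and at most $(en/k)^t$ sets $U$. The last inequality of (C3) absorbs the union bound over them. ∎

We can now locate every equilibrium. Let $\hat x$ be the *oracle estimator*, which minimizes $\|Ax-b\|$ over vectors supported on $S$. The following condition says that the noise is small.

**(C4)** $\quad\|\hat x-x^0\|_\infty\le\frac12\quad$ and $\quad\|A^{\mathsf T}(A\hat x-b)\|_\infty\le\frac12\lambda q^D$.

**Theorem 1.** *Fix $S$ satisfying (C1), assume (C3), and put $K=C^{D+w}$. With probability at least $1-e^{-hw/C}$ over $A$, the following statements hold for every $\lambda\in(0,1/K]$, every $x^0$ with support $S$ satisfying (C2), and every noise vector $\eta$.*

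1. *Every equilibrium $x$ of (4) satisfies*
$$
\|x-x^0\|\le\Delta:=K\big(\|\eta\|/\sqrt\lambda+\sqrt{\lambda\nu}\big).
$$
2. *If $\nu=0$ and (C4) holds, then $\hat x$ is the only equilibrium of (4) and the unique global minimizer of (3).*
3. *Condition (C4) holds whenever $\|\eta\|\le\lambda/K$. For independent Gaussian noise with covariance $\sigma^2I$ and $\sigma\le\lambda/(K\sqrt{\log n})$, it holds with probability at least $1-2/n$.*

*Proof.* Work on the event of Lemma 2. Put
$$
K_1=\max\big\{(K_0q^{-D})^{1/2},\ \Gamma\sqrt w\,q^{-w}\big\},\qquad\mu=\lambda q^D,
$$
and take $C$ so large that $K\ge4q^{-D}\max\{K_0,K_1\}$.

*Item 1.* Let $x\in\Omega$, $\zeta\in\mathcal F(x)$ and $u=x-x^0$. Let $E$ index the nonzero entries of $x^0$ of magnitude below $1$. For $\xi_j\in\partial p_\lambda(x_j)$, the properties of SCAD listed with (2) give
$$
\xi_ju_j\ge
\begin{cases}
\lambda|u_j|-4\lambda u_j^2,&j\notin S,\\
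-4\lambda u_j^2,&j\in S\setminus E,\\
-\lambda|u_j|,&j\in E.
\end{cases}
$$
The normal-cone term has a nonnegative inner product with $u$, because $x^0\in\Omega$. Hence
$$
\zeta^{\mathsf T}u\ge\|Au\|^2-\eta^{\mathsf T}Au+\lambda\Big(\|u_{\bar S}\|_\omega-4\sum_c\omega_c\|u_c\|^2-\|u_E\|_\omega\Big).
$$
By (8) and $\lambda K_0\le\frac12$,
$$
\zeta^{\mathsf T}u\ge\mu\|u\|^2+\frac\lambda2\|u_{\bar S}\|_\omega+\frac12\|Au\|^2-\eta^{\mathsf T}Au-\lambda K_0\sqrt\nu\,\|Au\|. \tag{12}
$$
The last three terms sum to at least $-\frac12(\|\eta\|+\lambda K_0\sqrt\nu)^2$, which is at least $-\mu\Delta^2$. Thus
$$
\zeta^{\mathsf T}(x-x^0)\ge\mu\big(\|x-x^0\|^2-\Delta^2\big). \tag{13}
$$
Taking $\zeta=0$ proves item 1.

*Item 2.* By (C2) and (C4), $\hat x\in\Omega$ and $|\hat x_j|\ge\frac12$ on $S$. The derivation of (12) therefore applies with $\hat x$ in place of $x^0$, with $\hat\eta=b-A\hat x$ in place of $\eta$, and with $E=\emptyset$. The vector $A^{\mathsf T}\hat\eta$ vanishes on $S$. For $u=x-\hat x$, (C4) then gives $|\hat\eta^{\mathsf T}Au|\le\frac\lambda2\|u_{\bar S}\|_\omega$. Consequently,
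$$
\zeta^{\mathsf T}(x-\hat x)\ge\mu\|x-\hat x\|^2\qquad\text{for all }x\in\Omega,\ \zeta\in\mathcal F(x). \tag{14}
$$
So every equilibrium equals $\hat x$. A global minimizer exists by compactness and is an equilibrium, which proves item 2.

*Item 3.* Apply (8) with $E=\emptyset$ and $\nu=0$ to vectors supported on $S$. By homogeneity, $s_{\min}(A_S)\ge1/K_1$. In particular, $\hat x$ is unique. Regularity, (6) and the bound $\pi_c^z/\pi_i^z\le q^{-w}$ for $i\sim c$ show that each column of $A$ has norm at most $K_1$.

Condition (C4) concerns $n$ numbers: the entries of $\hat x-x^0$ on $S$, and the entries of $A^{\mathsf T}\hat\eta$ off $S$. Since $\hat\eta$ is an orthogonal projection of $\eta$, each is a linear functional of $\eta$ of norm at most $K_1$. In both stated cases they are all bounded by $2K_1\lambda/K\le\frac12\lambda q^D$. In the Gaussian case this follows from a union bound with failure probability at most $n\cdot2n^{-2}$. ∎

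**Remark 1.** The use of weak convexity together with a side constraint follows [4]. The new step is to combine (11) with the rescaling (6). With equal weights, the factor $k$ in (11) would be replaced by the sparsity of a whole line. With graded weights, only $O(k)$ unknown positions matter at each scale, while about $hw$ measurements are available to locate them. The indices in $S$ enter no union bound and cost only $1+\varepsilon$ measurements each.

## IV. Convergence Analysis

Inequalities (13) and (14) hold throughout $\Omega$, so they control the entire trajectory.

**Theorem 2.** *On the event of Theorem 1 and under its hypotheses, put $\mu=\lambda q^D\ge\lambda/K$. For every $x(0)\in\Omega$ and all $t\ge0$, the solution of (4) satisfies*
$$
\|x(t)-x^0\|\le e^{-\mu t}\|x(0)-x^0\|+\Delta.
$$
*If $\nu=0$ and (C4) holds, then it converges to the global minimizer of (3), and*
$$
\|x(t)-\hat x\|\le e^{-\mu t}\|x(0)-\hat x\|.
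$$
*In this case, each proximal gradient step for (3) with step size $1/(2M)$, where $M\ge\|A\|^2$, divides $F(x)-F(\hat x)$ by at least $1+\mu^2/(36M)$.*

*Proof.* By (13), the function $V=\|x-x^0\|^2$ satisfies $\dot V\le-2\mu(V-\Delta^2)$ almost everywhere. Gronwall's inequality gives the first bound. The second follows in the same way from (14).

A proximal gradient step from $x\in\Omega$ selects
$$
x^+\in\operatorname*{argmin}_{v\in\Omega}\Big\{(Ax-b)^{\mathsf T}Av+M\|v-x\|^2+\sum_c\omega_cP_\lambda(v_c)\Big\}.
$$
We use the standard descent argument [21]. Comparison with $v=x$ gives $F(x)-F(x^+)\ge\frac M2\|x^+-x\|^2$. The optimality condition supplies $\zeta\in\mathcal F(x^+)$ with $\|\zeta\|\le3M\|x^+-x\|$. By (14), $\|x^+-\hat x\|\le\|\zeta\|/\mu$. Since $F+2\lambda\|\cdot\|^2$ is convex,
$$
F(x^+)-F(\hat x)\le\zeta^{\mathsf T}(x^+-\hat x)+2\lambda\|x^+-\hat x\|^2
\le\frac{2\|\zeta\|^2}{\mu^2}
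\le\frac{36M}{\mu^2}\big(F(x)-F(x^+)\big).
$$
Rearranging proves the last claim. ∎

We next choose the network. Put $L=\log(en_0/k)=\log(en/s)$.

**Corollary 1.** *Let $\nu=0$. There are constants $C_1,C_2$, depending also on $R$, with the following property. Suppose that $k\ge C_2L^d$ and $h\ge(1+\varepsilon)k$, and choose*
$$
w=\lceil C_1(1+kL/h)\rceil,\qquad D=\lceil2dw/\varepsilon\rceil.
$$
*Then Theorems 1 and 2 apply with*
$$
m\le e^{\varepsilon}\,\frac hk\,s,\qquad \log K\le C_2\Big(1+\frac sm\log\frac{en}s\Big). \tag{15}
$$
*In particular, $h=\lceil(1+\varepsilon)k\rceil$ gives $m\le e^\varepsilon(1+2\varepsilon)s$ and $K\le(en/s)^{2C_2}$.*

*Proof.* We have $\log(en/k)=L+d\log D$, $hw\ge C_1kL$ and $hw\ge kw$. Since $w\ge C_1$ and $D=O(w)$, the last inequality of (C3) holds for $C_1$ large. Since $w\le3C_1L$, the middle inequality holds for $C_2$ large.

Next, $m/s\le(h/k)(1+2w/D)^d\le e^\varepsilon h/k$. This gives $k/h\le e^\varepsilon s/m$, and (15) follows from $\log K=O(w)$. For the last statement, take $C_2\ge1/\varepsilon$. ∎

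Because $\varepsilon$ is arbitrary, the ratio $m/s$ can be made as close to $1$ as desired. For fixed $n/s$ and $\lambda=1/K$, the rate of (4) and the noise amplification do not depend on $n$.

**Remark 2.** Even spreading can be arranged when the designer assigns coordinates to blocks. Take any fixed vector with $s_0$ nonzero entries, all of magnitude in $[1,R]$, and permute its coordinates uniformly at random. Put $k=\lceil(1+\varepsilon)s_0/D^d\rceil$. By the Chernoff bound for the hypergeometric law, (C1) and (C2) hold with $\nu=0$ except with probability $D^d\exp(-\varepsilon^2s_0/(3D^d))$.

**Remark 3.** The parameter $\nu$ accommodates Gaussian amplitudes, such as those in the experiments of [3]. Fix $n/s$, and rescale the amplitudes to have variance $\beta^{-2}$. Take $w=\lceil\beta^{-3}\rceil$, $D=\lceil2dw/\varepsilon\rceil$, $R=2/\beta$ and $\nu=\beta kD$. Then
$$
(R^2k+\nu)\log(en/k)=O\big(\beta kw\,(L+\log(1/\beta))\big).
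$$
For small fixed $\beta$ and $k\to\infty$, (C3) holds with $h=\lceil(1+\varepsilon)k\rceil$, and (C2) holds with probability tending to one. Without noise, every equilibrium then has relative error $O(\sqrt\lambda)$, with a constant independent of $k$. Uniqueness is not claimed in this case.

## V. Uniform Recovery and Lower Bounds

Theorem 1 fixes the support before the matrix is drawn. On a chain, a longer sensing range removes this restriction.

**Theorem 3.** *Let $d=1$ and $h=\lceil(1+\varepsilon)k\rceil$. Let $w$ be even and $D=Qw/2$ for an integer $Q\ge1$, so that $m=(1+4/Q)(h/k)s$. There is $C=C(\varepsilon,q,Q)$ such that, if*
$$
w\ge(en/s)^{C}(R^2+\nu/k),
$$
*then with probability at least $1-2e^{-s}$ the conclusions of Theorems 1 and 2 hold with $K=C^{D+w}$ for all supports satisfying (C1) simultaneously.*

*Proof.* The earlier proofs use $A$ only through regularity, so it suffices to make every admissible support regular. There is one line. Write $B$ for its rescaled matrix, and note that $m\le10s$.

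There are at most $e^{2sL}$ index sets $T$ of size at most $2s$. The entries of $B$ have variance at most $1$. Adding an independent Gaussian matrix and applying Jensen's inequality shows that the norm bound in (G2) remains valid. By (G1), except with probability $e^{-s}$,
$$
\|B_T\|\le\sqrt{10s}+\sqrt{2s}+\sqrt{6sL}\le8\sqrt{sL}\quad\text{for all such }T. \tag{16}
$$

Split the sites into $Q$ consecutive groups of length $w/2$, and put $k_0=kw/2=s/Q$. For $C$ large, $\varepsilon k_0\ge8$. Assign to each group the $w/2$ agents immediately preceding it. These sets of agents are disjoint, and $\tau_{ic}=1$ between a group and its agents.

Fix $T$ with $j_l\le(1+\varepsilon/2)k_0$ indices in group $l$, for every $l$. Each group has $hw/2\ge j_l+2+\varepsilon k_0/4$ assigned rows. For $v\in\mathbb R^T$ with group components $v^{(l)}$, the entries of $B_Tv$ are independent centered Gaussian variables. Hence
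$$
\mathbb E\,e^{-\|B_Tv\|^2/2}\le\prod_l\big(1+\|v^{(l)}\|^2\big)^{-hw/4}
\le\|v\|^{-\varepsilon k_0/4}\prod_l\big(1+\|v^{(l)}\|^2\big)^{-(j_l+2)/2}.
$$
The integral of $(1+\|v\|^2)^{-(j+2)/2}$ over $\mathbb R^j$ equals the volume of the unit ball in $\mathbb R^j$. Let $\mathcal V$ be the product of these volumes over the groups, and put $\Gamma_0=2\exp(176Q^2L/\varepsilon)$. Then
$$
\mathbb E\int_{\|v\|\ge\Gamma_0/2}e^{-\|B_Tv\|^2/2}\,dv\le e^{-44QsL}\,\mathcal V. \tag{17}
$$

Suppose that (16) holds but $s_{\min}(B_T)<\sqrt s/\Gamma_0$. Choose $v$ with $\|v\|=\Gamma_0$ and $\|B_Tv\|\le\sqrt s$. Every $v'$ in the product of the unit balls centered at the $v^{(l)}$ satisfies $\|v'-v\|\le\sqrt Q$. Thus $\|v'\|\ge\Gamma_0/2$ and $\|B_Tv'\|\le9\sqrt{QsL}$. The integral in (17) is then at least $e^{-41QsL}\mathcal V$. By Markov's inequality, this has probability at most $e^{-3sL}$. A union bound over $T$ leaves a failure probability of at most $e^{-s}$.

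Since $hw/4\le s\le Qhw$, every admissible support is now $(\Gamma,t)$-regular with
$$
\Gamma=\max\{2\Gamma_0,\,8\sqrt{QL}\},\qquad t=\lfloor\varepsilon k_0/2\rfloor\ge\varepsilon kw/8.
$$
For $C$ large, the hypothesis on $w$ gives $t\ge C_0\Gamma^4(R^2k+\nu)$ and $\Gamma\le w$. Thus Lemma 1 applies, and $K=C^{D+w}$ is large enough for the proof of Theorem 1. ∎

**Remark 4.** Distinguishing all $s$-sparse vectors requires $2s$ measurements when $2s\le n$. Theorem 3 goes below this number because (C1) and (C2) restrict the class.

We finally show that the main features of the construction cannot simply be dropped. Let $k$ be even. Let $\mathcal Z$ consist of the vectors with entries in $\{0,\pm1\}$ that satisfy (C1), and let $\mathcal Y$ consist of the $0/1$ vectors with exactly $k/2$ ones per block. All of these satisfy (C2) with $\nu=0$. The proof uses the volumetric method of [22], where item 1 is essentially known.

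**Theorem 4.** *Let $A$ be any $m\times n$ matrix, and put $H=\frac s4\log\frac n{50s}$.*

1. *If $\ell_1$ minimization with some fixed positive weights uniquely recovers every $x^0\in\mathcal Z$ from $Ax^0$, then $m\log3\ge H$.*
2. *Take any $\lambda>0$ and $a>2$, set all $\omega_c=1$ in (3), and put $\kappa=\min\{a\lambda,\frac12\}$. Suppose that for every $x^0\in\mathcal Z$, with $b=Ax^0$, some global minimizer lies within $\|x^0\|/4$ of $x^0$. Then $m\log(6/\kappa)\ge H$. The same holds without the constraint $x\in\Omega$.*
3. *Suppose that, for at least half of all $x\in\mathcal Y$, we have $\|Ax\|\le K\|x\|$ and a fixed decoder recovers $x$ from $Ax+\eta$ to within $K\|\eta\|$ for every $\eta$. Then $m\log(1+2K^2)\ge H$.*

*Proof.* Put $s'=s/2$. The set $\mathcal Y$ has at least $(n/s')^{s'}$ elements. At most $2^{s'}(2en/s')^{s'/2}$ of them share more than $s'/2$ ones with a given element. Greedy selection from any subset containing half of $\mathcal Y$ therefore gives a set $\mathcal P$ with
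$$
|\mathcal P|\ge\tfrac12\Big(\frac n{8es'}\Big)^{s'/2}\ge e^H.
$$
Differences of distinct elements of $\mathcal P$ lie in $\mathcal Z$ and have at least $s'$ nonzero entries. Suppose that the images of $\mathcal P$ lie in the unit ball of a norm on the range of $A$ and are $\varrho$-separated. Comparing volumes then gives
$$
m\log(1+2/\varrho)\ge H. \tag{18}
$$

*Item 1.* Unique recovery by weighted $\ell_1$ minimization depends only on the sign pattern. After rescaling the columns, we may thus assume unit weights. Use the norm $b\mapsto\min\{\|v\|_1/s':Av=b\}$. Since all differences are recovered, (18) holds with $\varrho=1$.

*Item 2.* Use the norm
$$
b\mapsto\min_{Av=b}\ \max\Big\{\|v\|_1/s',\ \max_c\|v_c\|/\sqrt k\Big\}.
$$
Suppose that the images of two distinct points $x,x'\in\mathcal P$ are at distance less than $3\kappa/8$. Take $x^0=x-x'$. Then some $v\in\Omega$ satisfies $Av=Ax^0$ and
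$$
F(v)\le\lambda\|v\|_1<3\kappa\lambda s'/8.
$$
On the other hand, a vector within $\|x^0\|/4$ of $x^0$ has at least $3s'/4$ entries of magnitude at least $\frac12$. By concavity, each costs at least $p_\lambda(\kappa)\ge\kappa\lambda/2$. No such vector is a global minimizer, which contradicts the hypothesis. Hence (18) holds with $\varrho=3\kappa/8$, and $1+2/\varrho\le6/\kappa$.

*Item 3.* Choose $\mathcal P$ among the signals for which the hypotheses hold. The decoder maps $Ax$ to $x$. Viewing $Ax$ as a noisy observation of another $x'\in\mathcal P$ gives
$$
\sqrt{s'}\le\|x-x'\|\le K\|A(x-x')\|.
$$
All images have norm at most $K\sqrt{s'}$, so (18) holds with $\varrho=K^{-2}$. ∎

**Remark 5.** Theorem 3 uses $a\lambda=\frac12$. For large $n/s$, items 1 and 2 show that replacing SCAD by $\ell_1$, or making the weights equal, brings back a factor of order $\log(n/s)$ in the uniform guarantee, whatever the matrix. Item 3 shows that, when $m$ is much smaller than $s\log(n/s)$, no decoder improves the order of $\log K$ in (15) as a bound on noise amplification.

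## VI. Conclusion

On a lattice of Gaussian sensors with exponential path loss, a geometrically weighted and ball-constrained SCAD problem has no spurious stationary points with $(1+\varepsilon)s$ measurements. This holds for small noise and for evenly spread signals with bounded block energy and a minimum magnitude, provided the blocks are large enough. A distributed gradient system then reaches the global minimizer exponentially fast from every feasible state, and on a chain the guarantee can be made uniform over supports.

The results depend on both the coupled matrix and the graded penalty. They make no claim about the equal-weight problem with an i.i.d. matrix. The constants have not been optimized, the bound on the conditioning grows exponentially with the side length of the network, and no numerical experiments are reported. Determining the smallest sensing range that suffices remains open.
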